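# The exact exponent of branch and bound on the Steiner triple covering problems

Claude

*Autonomous unpublished manuscript*

Avis proved that branch and bound with linear programming bounds and dominance needs at least $2^{\sqrt{2n/3}}$ partial solutions on the Steiner triple covering problem with $n=3^k$ variables. We determine how far this bound can be raised. Every algorithm in his model, which branches on single variables and uses no cuts, creates $2^{n^{\gamma+o(1)}}$ partial solutions, where $3^\gamma$ is the growth constant of cap sets. It is known that $0.726\le\gamma\le0.923$. The result persists when dominance is tested up to symmetry.

*Key words:* Set-covering Problem, Branch and Bound, Dominance, Lower Bounds, Steiner Triple Systems, Cap Sets.

## 1. Introduction

The Steiner triple covering problems of Fulkerson, Nemhauser and Trotter [6] are standard hard instances in integer programming. The problem with 81 variables was solved by Mannino and Sassano [10], and the one with 243 variables by Ostrowski et al. [11]. Avis [1] gave a theoretical reason for their difficulty. For $n=3^k\ge27$, an algorithm that fathoms by linear programming and by dominance must create $2^{\sqrt{2n/3}}$ partial solutions. We know of no published improvement of this bound. Exponential bounds are known for other instances, in similar models (Chvátal [2, 3]) and for general disjunctions without dominance (Dey et al. [4]).

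We show that the correct answer in Avis's model is $2^{n^{\gamma+o(1)}}$, where $n^{\gamma+o(1)}$ is the size of a largest subset of $\mathbb F_3^k$ containing no line. Plain backtracking attains this exponent. Linear programming bounds, dominance, symmetry and the choice of branching variables therefore affect only the $o(1)$. The value of $\gamma$ is not known, and any numerical improvement of the exponent, from either side, is equivalent to progress on the cap set problem.

The main obstacle is dominance. Avis's argument stays near the root, where dominance cannot act. Further down, a dominating vector can discard the zeros that record the history of the search, and replace them by zeros in columns that no longer interact with the free ones. We construct a set $S$ of columns that carries a hard subproblem and interacts so strongly with the other columns that few replacements are available. We then count bottlenecks, in the manner of Haken [7].

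## 2. The problems

The problem is
$$w(A_n)=\min\{e\cdot x:\ A_nx\ge e,\ x\in\{0,1\}^n\},\tag{1}$$
where $e$ is a vector of ones and $n=3^k$. The recursively defined matrix $A_n$ of [1] has a direct description. Its columns are the points of $G=\mathbb F_3^k$, and its rows are the *lines*, the sets of three distinct points with sum zero. If three points sum to zero and two of them coincide, then all three coincide.

A *cap* is a set containing no line. A vector is feasible for (1) exactly when its zeros form a cap. Hence $w(A_n)=n-\alpha_k$, where $\alpha_k$ is the largest size of a cap in $G$. Products of caps are caps, so Fekete's lemma allows us to define
$$\gamma=\lim_k\frac{\log_3\alpha_k}{k}=\sup_k\frac{\log_3\alpha_k}{k}.$$
Ellenberg and Gijswijt [5] proved $\gamma<0.923$. Romera-Paredes et al. [12] obtained $\gamma\ge0.726$, and a recent preprint of Lu [9] gives $\gamma>0.730$. We use only the following properties.

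(P1) A cap has at most $M^\gamma$ points in any affine subspace of size $M$, and $\alpha_k=3^{(\gamma-o(1))k}$.

(P2) $2/3<\gamma<1$.

(P3) If $C$ and all the sets $C_y$ are caps, then so is $\{(y,x):y\in C,\ x\in C_y\}$.

(P4) If a cap $C$ is maximal under inclusion, then $C+C$ is the whole space.

## 3. Recursive algorithms

We use the model of Avis [1], adapted from Chvátal [2], with a stronger dominance rule. A *partial vector* is a pair $(J,Z)$, where $J\subseteq G$ is the set of *fixed* variables and $Z\subseteq J$ is the set fixed at zero. The points of $F=G\setminus J$ are *free*. The uncovered rows are the lines contained in $Z\cup F$.

A *recursive algorithm* keeps a feasible solution $x^*$, which may be optimal from the start, and a list that initially holds $(\emptyset,\emptyset)$. It applies the following steps in any order until the list is empty.

1. (Branching and augmenting.) Choose $(J,Z)$ on the list and $p\in F$. Replace it by $(J\cup\{p\},Z)$ and $(J\cup\{p\}\cup H,\ Z\cup\{p\})$. Here $H=F\cap(-p-Z)$ is the set of variables forced to one.
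2. (Bounding.) Delete a partial vector whose linear programming relaxation is infeasible or has value at least $e\cdot x^*$.
3. (Dominating.) Delete $(J,Z)$ if an affine bijection of $G$ takes another member of the list to a pair $(J,Z')$ such that $|Z'|\ge|Z|$ and every line in $Z'\cup F$ lies in $Z\cup F$.
4. (Improving.) Remove a vector with $J=G$ that is better than $x^*$, and make it the new $x^*$.

Avis's dominance rule is Step 3 with the identity map.

Augmenting ensures that every uncovered row has at least two free variables. Thus $Z$ is always a cap, and setting all free variables to $\frac12$ is feasible for the relaxation. This solution has value at most $n-|F|/2$, whereas $e\cdot x^*\ge n-\alpha_k$. Consequently
$$\text{Steps 2 and 4 remove only vectors with } |F|\le2n^\gamma.\tag{2}$$

## 4. Two lemmas on caps

Let $\mathbb F$ be a field of order $3^\ell$ with $\ell$ odd, and put
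$$f_0=x^2+y^2,\qquad f_1=x^2+xy-y^2,\qquad f_2=x^2-xy-y^2.$$
Each form has the nonsquare discriminant $-1$, so it vanishes only at the origin. Its graph is a cap, the classical elliptic quadric, because $f(v)+f(v+\delta)+f(v-\delta)=2f(\delta)$. The pairwise sums of the forms are $x(y-x)$, $-x(x+y)$ and $(y-x)(y+x)$.

**Lemma 1.** *Let $\Pi$ and $B$ be finite vector spaces over $\mathbb F_3$ with $\dim B\ge5\dim\Pi+31$. There are nonempty sets $Q_\kappa(p)\subseteq B$, for $\kappa\in\mathbb F_3$ and $p\in\Pi$, with the following properties.*

(a) *For each $\kappa$, the set $\{(p,u):u\in Q_\kappa(p)\}$ is a cap.*

(b) *If $p+p'+p''=0$ and $u\notin Q_\kappa(p)$, then $-u\in Q_\kappa(p')+Q_\kappa(p'')$.*

(c) *If $\kappa\ne\kappa'$, then $Q_\kappa(p)+Q_{\kappa'}(p')=B$ for all $p,p'$.*

**Proof.** Enlarge $\Pi$ by at most five dimensions so that $\dim B+\dim\Pi=3\ell$ with $\ell$ odd. Then $\ell\ge2\dim\Pi+2$. Take $\omega\in\mathbb F\setminus\mathbb F_3$ and an $\mathbb F_3$-linear surjection $\phi_0:\mathbb F\to\Pi$, and set $\phi(x,y)=\phi_0(x+\omega y)$. Complete $\phi$ to an $\mathbb F_3$-linear coordinate system $(\phi,\psi)$ on $\mathbb F^2$. Identify $B$ with $\psi(\mathbb F^2)\times\mathbb F$, and define
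$$Q_\kappa(p)=\{(\psi(v),f_\kappa(v)):\phi(v)=p\}.$$
Part (a) holds because the graph of $f_\kappa$ is a cap.

Let $f$ be a nondegenerate binary form and let $t\ne0$. The conic $f=t$ has $|\mathbb F|\pm1$ points. The sum over it of a nontrivial additive character of $\mathbb F^2$ is, up to sign, a Kloosterman sum, so it has modulus at most $2|\mathbb F|^{1/2}$ by Weil [14]. Every fibre of $\phi$ therefore contains at least $(|\mathbb F|-1)/|\Pi|-2|\mathbb F|^{1/2}>0$ points of the conic.

For (b), write $u=(\psi(v),t)$ with $\phi(v)=p$, so that $t\ne f_\kappa(v)$. Choose $\delta$ with $2f_\kappa(\delta)=f_\kappa(v)-t$ and $\phi(\delta)=p'-p$. The points $v+\delta$ and $v-\delta$ give the required representation.

For (c), write a given element of $B$ as $(\psi(v_0),t)$ with $\phi(v_0)=p+p'$. We must solve $f_\kappa(v)+f_{\kappa'}(v_0-v)=t$ with $\phi(v)=p$. Completing the square gives an equation $(f_\kappa+f_{\kappa'})(v-v_1)=t_1$. The case $t_1\ne0$ was treated above. If $t_1=0$, the solutions include an $\mathbb F$-line with direction in $\mathbb F_3^2$, and $\phi$ maps such a line onto $\Pi$. ∎

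The next lemma gives two nearly largest caps whose sums are hard to destroy. The construction by nested random translates is the one Shmerkin [13] used to obtain Salem sets without progressions.

**Lemma 2.** *Fix $m$. Let $d$ be a sufficiently large multiple of $60m+15$, and let $q=3^d$. There are caps $C_0,C_1\subseteq\mathbb F_3^d$, each of size at least $q^{\gamma-1/m}$, with the following properties.*

(a) *$C_0+C_0=C_0+C_1=C_1+C_1=\mathbb F_3^d$.*

(b) *Let $1\le j\le m$, let $Y$ be a cap in $(\mathbb F_3^d)^j$, and let $U_0\subseteq C_0^j$ and $U_1\subseteq C_1^j$ have size at most $N$. Suppose that every solution of $z+y_0+y_1=0$ in $Y\times C_0^j\times C_1^j$ has $y_0\in U_0$ or $y_1\in U_1$. Then $|Y|\le q^{1-\gamma j}N^2$.*

**Proof.** Put $s=60m$, $d=(s+15)h$ and $H=3^h$. Let $A$ be a largest cap in $\mathbb F_3^h$, and let $a=|A|$. By (P1) and (P2), $H^{\gamma-o(1)}\le a\le H^\gamma$ and $a^3\ge H^2$.

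For $\lambda=0,1$, let $C_\lambda^{(0)}$ be the product of $5h$ copies of the graph of $f_\lambda$ in $\mathbb F_3^3$. It has $H^{10}$ points. For $t<s$ define
$$C_\lambda^{(t+1)}=\{(y,x):y\in C_\lambda^{(t)},\ x\in A+\tau_{\lambda,y}\},$$
where the $\tau_{\lambda,y}\in\mathbb F_3^h$ are independent and uniform. These sets are caps by (P3). Put $R_t(z)=C_0^{(t)}\cap(-z-C_1^{(t)})$. The form $f_0+f_1$ takes every value at least twice on $\mathbb F_3^2$, so $|R_0(z)|\ge2^{5h}\ge H^3$.

We claim that with high probability, for all $t<s$, all $z\ne z'$ and all $x,x'$,
$$\frac{a^2}{2H}|R_t(z)|\le|R_{t+1}(z,x)|\le\frac{2a^2}{H}|R_t(z)|,\tag{3}$$
$$|R_{t+1}(z,x)\cap R_{t+1}(z',x')|\le\frac{2a^3}{H^2}\max\{H^3,|R_t(z)\cap R_t(z')|\}.\tag{4}$$
Condition on the earlier levels, and assume that (3) holds there. The middle term of (3) is a sum of $|R_t(z)|\ge H^3$ independent variables in $[0,H]$, each with mean $a^2/H\ge2$. The left side of (4) is a sum, over $y\in R_t(z)\cap R_t(z')$, of variables in $[0,H]$ with mean $a^3/H^2\ge1$. Grouping its terms by cosets of $\{0,\pm(z-z')\}$ gives independent variables in $[0,3H]$.

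By Hoeffding's inequality, each of the $O(sq^2)$ inequalities fails with probability $e^{-\Omega(H)}$. This proves the claim. Fix an outcome in which the claim holds, both as stated and with the indices 0 and 1 interchanged.

Extend $C_\lambda^{(s)}$ to a maximal cap $C_\lambda$. Its size is at least $H^{10}a^s\ge H^{\gamma s}\ge q^{\gamma-1/m}$. Part (a) follows from (3) and (P4).

Write $R=R_s$. For $z,z'\in\mathbb F_3^d$, let $t(z,z')$ be the largest $t\in\{1,\dots,s\}$ such that $z$ and $z'$ agree in their first $(15+t)h$ coordinates, and let it be 0 if there is none. With $t=t(z,z')$, apply (3) up to level $\min\{t+1,s\}$ and (4) afterwards. For large $h$ this gives
$$|R(z)\cap R(z')|\le H^{11+(3\gamma-2)s+(1-\gamma)t}.$$
Also $|R(z)|\ge H^{(2\gamma-1)s}$ by (3). Since $1-\gamma\le\gamma/2$,
$$\frac{|R(z)\cap R(z')|}{|R(z)|\,|R(z')|}\le H^{26}q^{-\gamma}H^{\gamma t/2}.\tag{5}$$

For (b), assume $Y\ne\emptyset$. Choose $z\in Y$ uniformly, then choose $y_0\in\prod_iR(z_i)$ uniformly, and put $y_1=-z-y_0$. Let $(z',y_0',y_1')$ be an independent copy. Consider a pattern $(t_1,\dots,t_j)$ with sum $T$. The event that $t(z_i,z_i')=t_i$ for all $i$ confines $z-z'$ to a subspace of codimension at least $Th$. By (P1), its probability is at most
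$$\min\{1,\ q^{\gamma j}H^{-\gamma T}/|Y|\}\le(q^{\gamma j}/|Y|)^{1/2}H^{-\gamma T/2}.$$
Using (5) and summing over the patterns, we obtain
$$\Pr[y_0=y_0']\le(s+1)^jH^{26j}(q^{\gamma j}|Y|)^{-1/2}.$$
The same bound holds for $y_1$. For some $\lambda$ we have $\Pr[y_\lambda\in U_\lambda]\ge\frac12$, and hence $\Pr[y_\lambda=y_\lambda']\ge1/(4N)$. Thus
$$|Y|\le16(s+1)^{2j}H^{52j}q^{-\gamma j}N^2\le q^{1-\gamma j}N^2.\qquad∎$$

## 5. A hard set of columns

We make no attempt to keep the constants small. Put $\beta=\lceil1704/(1-\gamma)\rceil$, fix $m\ge\beta+2$, and let $k$ be large in terms of $m$. Choose a multiple $d$ of $60m+15$ with
$$(m+1700)d\le k\le(m+1701)d.\tag{6}$$
Take $q,C_0,C_1$ from Lemma 2. The entries of a vector $y\in(\mathbb F_3^d)^m$ are called *blocks*.

We first encode a graph colouring problem. Fix $i\in\{1,\dots,m\}$ and $\lambda\in\{0,1\}$, and write $C=C_\lambda$. Block $i$ is *idle*, blocks $i+1,\dots,i+\beta$ (mod $m$) are *ballast blocks*, and the other $m'=m-\beta-1$ blocks are *active*.

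The vertices of the graph $\Gamma$ are called *sites*. The *main* sites are $(+,y)$ and $(-,y)$ for $y\in C^m$. The *hubs* are the pairs $(j,y)$, where $j$ is active, $y_j=0$, and the other blocks of $y$ lie in $C$. A main site is adjacent to the hub $(j,y)$ when their vectors agree outside block $j$. All degrees are at most $2q$.

There are $6q$ *colours*. For each $o\in\{+,-,1,\dots,m\}$ and each colour $c$, choose $w_{o,c}\in W=\mathbb F_3^{6d}$ so that any six of these vectors are linearly independent. A greedy choice does this. Let $T=T(i,\lambda)\subseteq W\times(\mathbb F_3^d)^m$ consist of the following points.

- The *choice points* are $(w_{o,c},y)$, one for each site $(o,y)$ and colour $c$.
- The *links* are the third points of the lines through two choice points that have the same site, or have the same colour and adjacent sites.
- The *ballast points* are $(-w_{+,1}-w_{-,1},\,y)$, where the ballast blocks of $y$ are arbitrary and the others lie in $C$.

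Ballast points that agree outside the ballast blocks form a *fibre*, which is an affine space of size $q^\beta$. The $W$-coordinate of a point is its *tag*. Let $T_j$ be the image of $T$ in $D=W\times\mathbb F_3^d$ under $(w,y)\mapsto(w,y_j)$.

**Lemma 3.** (a) *For each tag $w$, the set $\{y:(w,y)\in T\}$ is a product of $m$ factors. Each factor is $C$, $\mathbb F_3^d$, $-C$ or $\{0\}$, in a pattern independent of $\lambda$. The idle factor is $C$, and at most one factor is of the last two kinds.*

(b) *Every line in $T$ either defines a link, or lies in a fibre, or consists of a ballast point and two choice points of colour 1. In the last case the sites are $(+,y)$ and $(-,y')$, and the three vectors agree outside the ballast blocks. Each link lies on just one line of $T$, and each ballast point lies on a line of the last kind.*

(c) *For each $j$ and each nonzero $L\in D$, there are a colour $c$ and an $x\in C$ with $(w_{+,c},x)+L\notin T_j$. In particular $T_j\ne D$.*

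**Proof.** A link within a site has the vector of that site. A link between $(\pm,y)$ and a hub of direction $j$ has the vector $y$ with block $j$ negated. This gives (a), and shows that a link determines its two choice points.

A relation among three tags involves at most six of the $w_{o,c}$. Comparing coefficients shows that three tags with sum zero are equal, or have the form $w_{o,c},\ w_{o',c'},\ -w_{o,c}-w_{o',c'}$. The list of lines in (b) follows because $C$ is a cap. The assertion about ballast points follows from $C+C=\mathbb F_3^d$.

For (c), write $L=(w,b)$. If $w=0$, then $C+b\not\subseteq C$, since otherwise $C$ would contain a line. Suppose that $w\ne0$. We are done unless $w_{+,1}+w$ is a tag, in which case $w$ is a combination of at most three of the chosen vectors. Take $w_{+,c}$ different from these. Then $w_{+,c}+w$ has coefficient $+1$ on $w_{+,c}$ and at least one other nonzero coefficient, so it is not a tag. ∎

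A *gadget* is an injective affine image of the part of some $T(i,\lambda)$ in which the idle block has a given value in $C_\lambda$. We carry the terms above over to gadgets. By Lemma 3(a), the idle block is constant on every line of $T(i,\lambda)$.

**Lemma 4.** *There is a set $S\subseteq G$ with the following properties.*

(a) *$S$ is a disjoint union of gadgets, every line in $S$ lies in one of them, and $|S|\ge qn^\gamma$.*

(b) *Let $U\subseteq S$, and let $Y\subseteq G\setminus S$ be a cap. If no point of $Y$ is on a line with two points of $S\setminus U$, then $|Y|\le q^{3500-\gamma m}|U|^2$.*

The points of $S$ will fall into three classes. On a line meeting all three, one point displays its tag and one block, and the other two demand a value that does not occur in its gadget. So no such line lies in $S$. On the other hand, a point that displays a wrong value does lie on a line with two points of $S$.

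**Proof.** *Definition of $S$.* Let $\Sigma$ be the set of tuples
$$(i,\lambda,a,\delta,g)\in\{1,\dots,m\}\times\{0,1\}\times\mathbb F_3\times D^3\times D^3,$$
so that $|\Sigma|\le q^{43}$. Let $\Omega=\mathbb F_3^{90d}$. Fix a map $\sigma:\Omega\to\Sigma$ such that $(\sigma(r'),\sigma(r''))$ takes every value in $\Sigma^2$ on each of the sets
$$\{(r',r''):r'-r''=r\}\quad(r\ne0),\qquad\{(r',r''):r+r'+r''=0\}\quad(r\in\Omega).\tag{7}$$
Each of these sets contains $|\Omega|/3$ disjoint pairs, so a random map misses a given value on it with probability at most $\exp(-q^4/3)$. Hence $\sigma$ exists. Write $T(r)=T(i,\lambda)$, where $i$ and $\lambda$ are taken from $\sigma(r)$.

Write the points of $G$ as
$$z=(\kappa,\rho,E,y,u)\in\mathbb F_3\times\Omega^3\times D^3\times(\mathbb F_3^d)^m\times B,$$
where $B$ takes up the remaining dimensions. The components of $\Omega^3$ and $D^3$ are indexed by $\mathbb F_3$, and those of $D^3$ are called *slots*. Let $\Pi=\Omega^3\times D\times\mathbb F_3^d$. Then $\dim\Pi=278d$ and $\dim B\ge1409d-1$, so Lemma 1 applies.

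We call $\kappa$ the *class* of $z$, and call $z$ *regular* if $\rho_\kappa=0$. A regular point has two *indices*, $r_{\kappa+1}=\rho_{\kappa+1}$ and $r_{\kappa+2}=-\rho_{\kappa+2}$. Write $\sigma(r_\nu)=(i_\nu,\lambda_\nu,a_\nu,\delta_\nu,g_\nu)$. For each slot $s$ and block $j$ put
$$\theta_s(z)=(a_{\kappa+1}+a_{\kappa+2}-s)\,\delta_{\kappa+1,s}+a_{\kappa+1}\,\delta_{\kappa+2,s}+g_{\kappa+1,s}-g_{\kappa+2,s},$$
$$\bar E_s=E_s-\theta_s(z),\qquad L_{s,j}(z)=\bar E_s+(0,y_j).$$
Suppose that regular points $z_0,z_1,z_2$ of classes $0,1,2$ have $\rho$-coordinates with sum zero. Then the two points that have an index $r_\nu$ agree on its value, and collecting terms gives
$$\theta_s(z_0)+\theta_s(z_1)+\theta_s(z_2)=(a_0+a_1+a_2-s)(\delta_{0,s}+\delta_{1,s}+\delta_{2,s}).\tag{8}$$

Let $p(z)\in\Pi$ consist of $\rho$, $E_{\kappa+2}$ and the $\mathbb F_3^d$-component of $E_\kappa$. Define $S$ to be the set of regular points satisfying

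(S0) $L_{\kappa,j}(z)\in T_j(r_{\kappa+2})$ for every $j$;

(S1) $L_{\kappa+1,j}(z)=0$ for $j=i_{\kappa+1}$;

(S2) $-L_{\kappa+2,j}(z)\notin T_j(r_{\kappa+1})$ for $j=i_{\kappa+2}$;

(S3) $u\in Q_\kappa(p(z))$.

The *label* of a point of $S$ is $\lambda_{\kappa+2}$. Write $\bar E_\kappa=(w,b)$ and $\bar y=y+(b,\dots,b)$. By Lemma 3(a), condition (S0) says that $(w,\bar y)\in T(r_{\kappa+2})$.

*Proof of* (a). Suppose that a line in $S$ meets all three classes. Put $s=a_0+a_1+a_2$ and $j=i_s$. By (8), the three values of $L_{s,j}$ sum to zero. The value in class $s$ lies in $T_j(r_{s+2})$ by (S0), and the value in class $s+2$ is zero by (S1). The point of class $s+1$ then violates (S2).

Every line in $S$ therefore lies in one class, and by Lemma 1(a), $p$ and $u$ are constant on it. Fix $\kappa$, $p$ and $u\in Q_\kappa(p)$. This fixes the indices, $\theta$, $b$ and $E_{\kappa+2}$. Condition (S1) makes $E_{\kappa+1}$ an affine function of $y$, and (S2) restricts only the idle block of $T(r_{\kappa+2})$. Hence this part of $S$ is a disjoint union of gadgets with no line between them.

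The set $S$ is nonempty, since each of (S0)–(S2) can be met by the choice of its own slot. A single gadget has at least
$$q^\beta(q^{\gamma-1/m})^{m'}\ge q^{\gamma m+(1-\gamma)\beta-2}\ge q^{\gamma m+1702}\ge qn^\gamma$$
ballast points. This proves (a).

*Claim. For every $z\notin S$ there are $z',z''\in S$ with different labels such that $z+z'+z''=0$.*

We take $z$ of class 0. The argument for the other classes is the same with subscripts shifted. Put $r_1=\rho_1$ and $r_2=-\rho_2$.

*Case 1: $z$ is regular and violates only* (S3). We take $z'$ and $z''$ regular of class 0, with the same index $r_1$ as $z$. By (7), choose $r_2',r_2''$ with $r_2+r_2'+r_2''=0$ whose parameters are those of $r_2$, except that $\lambda$ is 0 for $r_2'$ and 1 for $r_2''$. All three points then have the same $\theta$.

By Lemmas 2(a) and 3(a), there are $(w,\bar y')\in T(r_2')$ and $(w,\bar y'')\in T(r_2'')$ with $\bar y+\bar y'+\bar y''=0$. Give $z'$ and $z''$ these vectors, and the same values of $\bar E_0$, $L_{1,i_1}$ and $L_{2,i_2}$ as $z$. They satisfy (S0)–(S2), and the three points sum to zero in all coordinates other than $u$. Lemma 1(b) supplies $u'$ and $u''$.

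*Common setting for the other cases.* We take $z'$ of class 1 with indices $r_2,r_0'$, and $z''$ of class 2 with indices $r_0'',r_1$. The $\rho$-coordinates sum to zero when $r_0'-r_0''=\rho_0$. We require the parameter $\lambda$ of $r_0'$ to be $1-\lambda_1$, so that the labels differ. We choose
$$(w',\bar y')\in T(r_0'),\quad(w'',\bar y'')\in T(r_1),\quad b'\in\mathbb F_3^d,\qquad y+\bar y'+\bar y''=(b',\dots,b').\tag{9}$$
We then put $\bar E_1'=(w',b')$ and $\bar E_2''=(w'',0)$. This gives (S0) for both points, and $y+y'+y''=0$. The other components of $\bar E'$ and $\bar E''$ are determined by (S1) and by admissible values in (S2). Of the parameters of $r_0'$ and $r_0''$, these choices involve only $i$ and $\lambda$. Lemma 1(c) will supply $u'$ and $u''$, so it remains to arrange $E+E'+E''=0$.

When $w'$ and $w''$ are tags of main choice points, (9) can be solved with any prescribed element of $C_{1-\lambda_1}$ as one block $\bar y_j'$. Indeed, any choice of $\bar y_j''$ then determines $b'$, and Lemma 2(a) deals with the other blocks.

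*Case 2: $\rho_0\ne0$.* By (7), the parameters of $r_0'$ and $r_0''$ can be prescribed independently. The parameter $g$ of $r_0''$ occurs in $E+E'+E''$ exactly once, as a summand. Choose it last, so as to make the sum zero.

*Case 3: $z$ is regular and violates* (S$s$) *for some $s\in\{0,1,2\}$, in block $j$.* Now $r_0'=r_0''=r_0$, and $\sigma(r_0)$ is at our disposal. Choose $a_0$ with $a_0+a_1+a_2=s$. By (8), we can choose $\delta_0$ last so that the two slots other than $s$ sum to zero. In slot $s$ we need $L+L'+L''=0$, where $L,L',L''$ are the values of $L_{s,j}$ at the three points.

- If $s=0$, then $L\notin T_j(r_2)$. Take $i_0=j$. Then $L''=0$, and $L'=-L$ is admissible in (S2).
- If $s=1$, then $L\ne0$. By Lemma 3(c) and the remark on (9), we can arrange that $L'=(w',\bar y_j')$ satisfies $L+L'\notin T_j(r_0)$. Then $L''=-L-L'$ is admissible in (S2).
- If $s=2$, then $-L\in T_j(r_1)$ and $L'=0$. We must solve (9) with $(w'',\bar y_j'')=-L$. At most one factor belonging to $w''$ fails to contain $C_{\lambda_1}$. Choose $i_0$ so that this block, if it exists, is a ballast block of $T(r_0)$, and let $w'$ be the ballast tag. Any choice of $\bar y_j'$ determines $b'$. In every other block the two factors have sum $\mathbb F_3^d$, so (9) is solvable.

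This proves the claim.

*Proof of* (b). Consider a point of $S$ with label $\lambda$. By Lemma 3(a), all but at most three of its blocks can be replaced by arbitrary elements of $C_\lambda-b$ without leaving $S$. The exceptions are $i_{\kappa+1}$, $i_{\kappa+2}$, and a block with factor $-C_\lambda$ or $\{0\}$.

For each $z\in Y$, take $z',z''$ from the claim, named so that their labels are 0 and 1. Take a set $I$ of six blocks containing the exceptions of both. Group the points $z$ according to $I$ and to all coordinates of $z'$ and $z''$ other than the blocks outside $I$. By (6), there are at most $m^6q^{2\cdot1707}$ groups.

Within a group, the shifts $b',b''$ of $z',z''$ are fixed, and the points $z$ differ only in the $m-6$ blocks outside $I$. Subtracting $b'+b''$ from each of these blocks gives a cap in $(\mathbb F_3^d)^{m-6}$. This cap satisfies the hypothesis of Lemma 2(b) with $N=|U|$, because each solution of the equation there gives a line through $z$ and two points of $S$. Each group therefore has at most $q^{7-\gamma m}|U|^2$ points, and (b) follows. ∎

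## 6. The main result

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n=3^k$, the number $M$ of partial vectors created by any recursive algorithm for* (1) *satisfies*
$$2^{n^{\gamma-\varepsilon}}\le M\le(n+1)^{n^\gamma+1}.$$

**Proof.** Partial vectors with the same set $Z$ lie on one path of the search tree, so there are at most $n+1$ of them. Each $Z$ is a cap, and there are at most $(n+1)^{\alpha_k}$ caps. This gives the upper bound.

For the lower bound we may assume $\varepsilon<\gamma$. Choose $m\ge\beta+2$ with $(\gamma m-4\beta-3530)/(m+1701)>\gamma-\varepsilon$, and take $S$ from Lemma 4. Put
$$K=\lfloor q^{\gamma m-4\beta-3530}\rfloor,\qquad N=q^{\beta+9}K,\qquad N'=q^{\beta+6}N,\qquad\eta=q^{-\beta-13}.$$
We follow a random cap through a fixed run of the algorithm until it has many fixed points in $S$. We then show that it is very unlikely to stop at any given place.

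*A random cap.* Partition $S$ into *cells* of three kinds: the fibres, the individual links between adjacent sites, and the *site cells*. A site cell consists of the choice points of one site together with the links among them. A cap containing $j$ of these choice points misses at least $\binom j2$ of the links. A largest cap in a site cell therefore has $\mu=\binom{6q}2+1$ points.

In each gadget, identify the sites that differ only in ballast blocks, and join $(+,y)$ to $(-,y)$. Let $\bar\Gamma$ be the disjoint union of the resulting graphs. Its degrees are at most $2q$. Choose a uniformly random proper colouring of $\bar\Gamma$ with the $6q$ colours. Let $X$ consist of

- the choice point of each site that has the colour of the site;
- a uniformly random translate of a largest cap in each fibre;
- all links, except that each is *omitted* with probability $\eta$.

The colouring, the translates and the omissions are all independent. By Lemmas 3(b) and 4(a), $X$ is a cap. With the omitted links restored, it meets every cell in a largest cap of that cell.

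For a vertex $v$ of $\bar\Gamma$ and a colour $c$, we have
$$\Pr[v\text{ has colour }c\mid\text{the colours of the other vertices not adjacent to }v]\ge\frac1{12q}.\tag{10}$$
Indeed, each neighbour has colour $c$ with conditional probability at most $1/(4q)$. So with probability at least $\frac12$ none has, and in that event $v$ has colour $c$ with probability at least $1/(6q)$.

*The path of $X$.* We maintain a *state* $(J,Z)$, initially $(\emptyset,\emptyset)$, which between steps is an affine image of a member of the list. When that member is branched on, the corresponding point is fixed at zero if it lies in $X$, and at one otherwise. The forced variables are then fixed one at a time, in a prescribed order, and the intermediate pairs also count as states. When the member is dominated, we pass to the corresponding image of the dominating vector. There are at most $n^{k+1}$ affine bijections, so at most $(n+1)n^{k+1}M$ states can occur as $X$ varies.

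Every state on the path satisfies two invariants.

(I1) $X^*=Z\cup(X\setminus J)$ is a cap, and $|X^*|\ge|X|$.

(I2) No point of $Z\setminus X$ is on a line with two free points.

Branching and augmenting leave $X^*$ and $Z\setminus X$ unchanged and shrink $F$, so they preserve both. Suppose that dominance replaces $Z$ by $Z'$. A line in $Z'\cup(X\setminus J)$ lies in $Z\cup F$, and hence in the old $X^*$, which is impossible. Since $|Z'|\ge|Z|$, this preserves (I1). A line through a point of $Z'\setminus Z$ and two free points would lie in $Z'\cup F$ but not in $Z\cup F$. So (I2) is preserved as well.

Stop at the first state in which $N$ choice points are fixed or $N'$ points of $S$ are fixed. Such a state exists by (2), because the list is eventually empty and $|S|-2n^\gamma>N'$. We shall prove that, for each state $(J,Z)$,
$$\Pr[X\text{ stops at }(J,Z)]\le2e^{-K}.\tag{11}$$
It follows that $M\ge e^K/(2(n+1)n^{k+1})$, which by (6) and the choice of $m$ gives the theorem.

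*Few cells are spoilt.* Fix a state $(J,Z)$ at which some $X$ stops, and put $Y=Z\setminus S$. By (I1), (I2) and Lemma 4(b) with $U=J\cap S$,
$$|Y|\le q^{3500-\gamma m}N'^2=q^{3530+4\beta-\gamma m}K^2\le K.$$

Call a cell *exposed* if one of its links or ballast points lies on a line of $S$ with a fixed choice point. This depends only on the state. By Lemma 3(b), at most $(2q+2)N\le3qN$ cells are exposed. Let $\Delta$ be the number of omitted links in exposed cells. Its mean is at most $54q^3N\eta=54K/q$, so $\Pr[\Delta>K]\le e^{-K}$ by Chernoff's bound.

Suppose that $X$ stops at $(J,Z)$. In an unexposed cell, all choice points are free, and every other point is on a line with two free points. By (I2), $X^*$ is contained in $X$ on such a cell. Call an unexposed cell *spoilt* if this containment is strict. Call an exposed cell *spoilt* if $X^*$ does not meet it in a largest cap of the cell. Comparing $X$ and $X^*$ cell by cell and using (I1), we find that
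$$\text{at most }|Y|+\Delta\le K+\Delta\text{ cells are spoilt.}\tag{12}$$

*Alarms.* We now construct a sequence of events, called *alarms*, that are attached to distinct cells and have two properties.

(A1) If $X$ stops at $(J,Z)$ and an alarm occurs, then its cell is spoilt, or is exposed and contains an omitted link.

(A2) The number of alarms that occur stochastically dominates a binomial variable with mean at least $qK$.

This will prove (11). If $X$ stops at $(J,Z)$ and $\Delta\le K$, then at most $3K$ alarms occur, by (A1) and (12). By (A2) and Chernoff's bound, the probability that so few occur is at most $e^{-K}$.

*Case 1: $N'$ points of $S$ are fixed.* A cell has at most $q^\beta$ points. Hence at least $N'/q^\beta-3qN\ge q^5N$ unexposed cells contain a fixed point. Choose one such point in each of these cells. It is a link or a ballast point. The alarm is the event that it lies in exactly one of $X$ and $Z$, so (A1) holds. The alarms are independent, and each has probability at least $\eta$. Since $\eta q^5N=qK$, (A2) holds too.

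*Case 2: $N$ choice points are fixed.* Let $\mathcal A$ be the set of sites, over all gadgets, that have a fixed choice point. Then $N/(6q)\le|\mathcal A|\le N$. A *boundary site* is a member of $\mathcal A$ with a $\Gamma$-neighbour outside $\mathcal A$. We first show that there are at least $|\mathcal A|/q^2$ boundary sites.

It suffices to work in one component of $\Gamma$, where the main sites are indexed by $\{+,-\}\times C^{m'}$. Let $\partial$ be the number of boundary sites there. Let $P\subseteq C^{m'}$ be the set of vectors of the main sites in $\mathcal A$. A hub in $\mathcal A$ is a boundary site or is adjacent to a main site in $\mathcal A$. So the component contains at most $\partial+(m+2)|P|$ members of $\mathcal A$.

We have $|P|\le N\le\frac12|C|^{m'}$. Join each $y\in P$ to each $y'\notin P$ by changing the blocks in order. Each such path uses an axis-parallel copy of $C$ that meets both $P$ and its complement, and a given copy is used by at most $|C|^{m'+1}$ paths. There are thus at least $|P|/(2q)$ such copies. Each yields a boundary site, namely its hub if that lies in $\mathcal A$, and one of its main sites otherwise. A site arises in this way at most $m$ times. Hence $|P|\le2qm\partial$, and the component contains at most $q^2\partial$ members of $\mathcal A$, as required.

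To each boundary site $u$ we attach an alarm that prescribes the colour of $u$ or of a neighbour of $u$. There are three possibilities.

(i) *Some choice point of $u$ is free.* Attach the alarm to the site cell of $u$. Let $\nu$ be the number of points of $Z$ in this cell plus the number of its free links. Suppose that no link of the cell is omitted. Then $X^*$ has $\nu$ points in the cell if the choice point selected by $X$ is fixed, and $\nu+1$ if it is free. If $\nu<\mu$, prescribe a colour whose choice point is fixed, so that the cell is spoilt. If $\nu\ge\mu$, prescribe a colour whose choice point is free. By (I1), a link of the cell must then be omitted.

(ii) *All choice points of $u$ are fixed, and none is in $Z$.* The site cell is spoilt. Attach the alarm to it, and prescribe any colour for $u$.

(iii) *All choice points of $u$ are fixed, and the one of some colour $c$ is in $Z$.* Take a neighbour $v\notin\mathcal A$, and prescribe colour $c$ for $v$. When this occurs, both choice points are in $X^*$, so their link is not. Attach the alarm to that link.

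These cells are exposed and distinct, so (A1) holds. We have at least $N/(6q^3)$ alarms, and each vertex of $\bar\Gamma$ is named in at most $q^\beta(2q+1)$ of them. We can therefore keep at least $N/q^{\beta+6}$ alarms that name distinct, pairwise nonadjacent vertices. By (10), each has probability at least $1/(12q)$ given the outcomes of the preceding ones. Since $N/(12q^{\beta+7})\ge qK$, (A2) holds. This proves (11) and the theorem. ∎

## 7. An upper bound

A *cover* of a set $J$ of columns is a subset of $J$ that meets every line contained in $J$. Avis's second theorem [1] gives a cover of size at most $|J|-|J|^c$, where $c=\log_32=0.63\ldots$. Here too the best asymptotic exponent is $\gamma$. The proof is a routine use of the projection method of Komlós, Sulyok and Szemerédi [8], and we include it for completeness.

**Theorem 2.** *Every nonempty set $J$ of columns of $A_n$ has a cover of size at most $|J|-\alpha_j/6$, where $j=\lceil\log_3|J|\rceil$. As $|J|\to\infty$, this bound is $|J|-|J|^{\gamma-o(1)}$, and $\gamma$ cannot be replaced by a larger constant.*

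**Proof.** A random linear map $G\to\mathbb F_3^j$ identifies fewer than $|J|/2$ pairs of points of $J$ on average. For some such map, the image of $J$ therefore has more than $|J|/2>3^j/6$ points. Some translate of a largest cap in $\mathbb F_3^j$ contains at least $\alpha_j/6$ of them. Choose one preimage in $J$ for each. These preimages form a cap, and the rest of $J$ is a cover. The last assertions follow from (P1), taking $J$ to be a subspace for the final one. ∎
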